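# Planar Nets Spread No Farther in Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Göring, Helmberg and Wappler showed that Fiedler's absolute algebraic connectivity is dual to an embedding problem: spread the nodes of a graph in Euclidean space as far from their barycenter as possible, in the sense of squared distances, while no edge gets longer than one. We ask whether the nodes can be spread farther in a Hadamard space, that is, in a complete CAT(0) space of any dimension and with arbitrary singularities. For planar graphs the answer is no. Every placement of a planar graph in a Hadamard space, with arbitrary node masses, can be replaced by a Euclidean placement that keeps all distances to the barycenter and lengthens no edge. Consequently, the barycentric nonlinear spectral gap of a weighted planar graph with respect to any nontrivial Hadamard space equals the second smallest eigenvalue of its Laplacian. The same holds for graphs without a $K_{3,3}$ minor and for graphs having neither $K_5$ nor the Wagner graph as a minor, in particular for tree-width at most three. A known example shows that it fails for toroidal graphs and for tree-width five.

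**Keywords:** absolute algebraic connectivity, embedding, CAT(0) space, nonlinear spectral gap, planar graph, mixed volume

**MSC 2020:** 05C50; 53C23, 05C10, 52A39, 90C22

## 1 Introduction

Let $G=(N,E)$ be a simple graph with $N=\{1,\dots,n\}$. For edge weights $w\ge 0$, the Laplacian $L_w$ is the matrix of the quadratic form $\sum_{ij\in E}w_{ij}(x_i-x_j)^2$. The largest value of its second smallest eigenvalue subject to $\sum w_{ij}=|E|$ is the *absolute algebraic connectivity* $\hat a(G)$ of Fiedler [4]. Göring, Helmberg and Wappler [7] interpret the dual problem as a net of unit masses, joined by ropes of length one, that is pulled away from its barycenter. They prove that in an optimal position one side of every separator lies in the shadow of the separator, and that tree-width plus one dimensions suffice. Versions with masses and lengths are studied in [8, 6].

These results say when further *dimensions* are of no use to the net. We ask the same question about *curvature*. Spaces of nonpositive curvature have unique barycenters, so the problem makes sense in them. They may branch, and the circle of directions at the barycenter may be much longer than $2\pi$. For which graphs is this additional room of no use?

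The question is tied to the nonlinear spectral gap $\lambda(G,Y)$ that Wang [25] introduced to prove fixed point theorems for group actions on Hadamard spaces $Y$. Izeki and Nayatani [13] bound it from below by $1-\delta(Y)$ times the linear gap. Their invariant $\delta(Y)$ vanishes for trees and Hadamard manifolds, but is positive for some Euclidean buildings; see also [12]. Without a restriction on $Y$ or $G$ the ratio of the two gaps can be arbitrarily small (Kondo [16]; see also Mendel and Naor [20]).

Less is known if $G$ is restricted and $Y$ is arbitrary. For cycles with uniform weights the two gaps coincide, by work of Gromov [9] and Pansu [21] on Wirtinger inequalities. For trees, our question is answered by Fiedler's formula for $\hat a(G)$ in [5]. For planar graphs, the decompositions of Klein, Plotkin and Rao [15] show that the gaps agree up to a universal factor, even for arbitrary metric targets; see [1].

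We prove that for planar graphs and Hadamard targets this factor is exactly one, for all edge weights and node masses (Cor. 3). This follows from a geometric statement (Th. 2): the net can be moved into Euclidean space without lengthening a rope and without changing the distance of any node to the barycenter. The theorem also covers tree-width at most three and some further minor-closed classes. As far as we know, the sharp inequality is new even for planar graphs with uniform weights.

The proof uses several existing ideas. Passing to the tangent cone at the barycenter is taken from [25, 13]. Raising the corank of a matrix while keeping its kernel is a device of Lovász and Schrijver [19]. A theorem of Lovász [17], in the form given by Izmestiev [14], then turns a smallest planar counterexample into a convex polytope. The last step adapts the Bochner proof of the Alexandrov–Fenchel inequality by Shenfeld and van Handel [23] to maps with values in a cone.

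Section 2 states the results and shows their limits. Section 3 develops a dual formulation and a substitute for eigenvectors. Small separators are removed in Section 4. Section 5 treats 3-connected planar graphs, and Section 6 completes the proof.

We follow [3] for graphs and [2] for CAT(0) spaces. A *separator* is a possibly empty node set whose deletion leaves a disconnected graph. The *Wagner graph* $V_8$ is the 8-cycle with its four long diagonals. We write $A\succeq0$ for positive semidefiniteness and $A_{UW}$ for submatrices. Other inequalities between vectors or matrices are entrywise.

## 2 Embeddings in Hadamard Spaces and Main Results

For connected $G$ with $n\ge2$, the duality theorem of [7] reads

$$
\frac{|E|}{\hat a(G)}=\max\Big\{\sum_{i\in N}\|v_i\|^2:\ v_i\in\mathbb R^n,\ \sum_{i\in N}v_i=0,\ \|v_i-v_j\|\le1\ (ij\in E)\Big\}.\tag{1}
$$

Let $(Y,d)$ be a Hadamard space. For masses $s\in\mathbb R^N_+\setminus\{0\}$ and a map $f:N\to Y$, the function $y\mapsto\sum_i s_i\,d(f_i,y)^2$ has a unique minimizer, the *$s$-barycenter* of $f$.

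**Definition 1** *A graph $G$ has the* flattening property *if for every Hadamard space $Y$, all masses $s\in\mathbb R^N_+\setminus\{0\}$ and every $f:N\to Y$ with $s$-barycenter $o$, there are $v_1,\dots,v_n\in\mathbb R^n$ with*

$$
\sum_{i\in N}s_iv_i=0,\qquad \|v_i\|=d(f_i,o)\quad(i\in N),\qquad \|v_i-v_j\|\le d(f_i,f_j)\quad(ij\in E).
$$

**Theorem 2 (Flattening)** *A graph has the flattening property if it has no $K_{3,3}$ minor, or if it has neither a $K_5$ minor nor a $V_8$ minor. In particular, all planar graphs and all graphs of tree-width at most three have this property.*

The statement on tree-width is a special case because $K_5$ and $V_8$ have tree-width four.

**Corollary 3** *Let $G$ be a connected graph as in Theorem 2 with $n\ge2$, let $Y$ be a Hadamard space, and let $f:N\to Y$.*

*(i) If $d(f_i,f_j)\le1$ for all $ij\in E$ and $o$ is the barycenter for unit masses, then $\sum_i d(f_i,o)^2\le|E|/\hat a(G)$. Thus an optimal solution of* (1) *is optimal among placements in all Hadamard spaces.*

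*(ii) Let $w\ge0$ and $s>0$, and let $\lambda$ be the second smallest eigenvalue of $\operatorname{diag}(s)^{-1}L_w$. Then*

$$
\sum_{ij\in E}w_{ij}\,d(f_i,f_j)^2\ \ge\ \lambda\,\min_{y\in Y}\sum_{i\in N}s_i\,d(f_i,y)^2.\tag{2}
$$

*The constant $\lambda$ is best possible for every $Y$ with more than one point.*

**Proof.** Take the vectors $v_i$ of Definition 1. In (i) they are feasible for (1). In (ii), apply the Courant–Fischer Theorem to each of their coordinates. Equality in (2) is attained by placing a small multiple of an eigenvector to $\lambda$ on a geodesic segment of $Y$. ■

The best constant in (2) is the nonlinear spectral gap mentioned in the introduction. Theorem 2 also applies to $K_5$, where all pairs of nodes are edges. In the language of [13], this says that $\delta$ vanishes for all measures with at most five atoms.

**Corollary 4** *Any set of at most five weighted points in a Hadamard space has a nonexpansive map to Euclidean space that preserves the distance of each point to the barycenter.*

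**Remark 5** In Euclidean space the objective of (1) also equals $\frac1n\sum_{i<j}\|v_i-v_j\|^2$. Corollary 3(i) is false for this form of the objective. For the star $K_{1,3}$ the value of (1) is $3$, whereas the star placed in itself as a metric tree gives $15/4$.

Some hypothesis on $G$ is necessary. The following example is the smallest of the cones over generalized triangles considered in [13]; compare [16].

**Example 6 (Heawood graph)** Let $G$ be the incidence graph of the Fano plane. It has 14 nodes, 21 edges and girth six. With edge lengths $\pi/3$ it is a CAT(1) space, so the Euclidean cone $Y$ over it is a Hadamard space. Place each node on its own ray, at distance one from the apex. Adjacent nodes then have distance one. The barycenter is the apex, because no other point is fixed by all automorphisms of $G$. Hence $\sum_i d(f_i,o)^2=14$. The adjacency eigenvalues of $G$ are $\pm3$ and $\pm\sqrt2$, so

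$$
\frac{|E|}{\hat a(G)}\le\frac{21}{3-\sqrt2}=9+3\sqrt2<14 .
$$

The Heawood graph embeds in the torus and has tree-width five.

We do not know whether Theorem 2 extends to tree-width four or to projective planar graphs. The graph $V_8$ is already undecided.

## 3 Balanced Maps and Bad Matrices

By a *cone* we mean a Hadamard space $C$ that is a Euclidean cone with apex $0$. For $x,y\in C$ put

$$
|x|=d(x,0),\qquad \langle x,y\rangle=\tfrac12\big(|x|^2+|y|^2-d(x,y)^2\big)=|x||y|\cos\angle_0(x,y).
$$

Any two points $x,x'$ lie in a convex subcone that is isometric to a convex cone in the plane. We form $x+x'$ there, and the usual Euclidean rules hold within this subcone. For $|y|=1$, the function $-\langle\cdot,y\rangle$ is the Busemann function of the ray through $y$, so it is convex and 1-Lipschitz. By homogeneity,

$$
\langle x+x',y\rangle\ge\langle x,y\rangle+\langle x',y\rangle,\qquad |\langle x,y\rangle-\langle x',y\rangle|\le d(x,x')\,|y|\qquad(x,x',y\in C).\tag{3}
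$$

From now on a *map* is a function from the node set to some cone, unless another target is specified. The cone is allowed to vary with the map. For $s\in\mathbb R^N_+$ and a map $f:N\to C$ let

$$
\beta_s(f)=\sup_{|y|\le1}\ \sum_i s_i\langle f_i,y\rangle\ \ge 0 .
$$

We call $f$ *$s$-balanced* if $\beta_s(f)=0$. Up to a constant, $\sum_i s_i\,d(f_i,y)^2$ equals $(\sum_i s_i)|y|^2-2\sum_i s_i\langle f_i,y\rangle$. So if $\beta_s(f)>0$, the existence of the barycenter shows that the supremum is attained at a unit vector $\xi$, and for any such $\xi$ the barycenter is a positive multiple of $\xi$. In all cases,

$$
\min_{y\in C}\Big(|y|^2-2\sum_i s_i\langle f_i,y\rangle\Big)=-\beta_s(f)^2.\tag{4}
$$

The first observation is standard; see [2, II.3] and [12, §1].

**Observation 7** *The completed tangent cone $T_oY$ of a Hadamard space $Y$ at a point $o$ is a cone. The logarithm $\log_o:Y\to T_oY$ is nonexpansive and satisfies $|\log_o x|=d(x,o)$. If $o$ is the $s$-barycenter of $f:N\to Y$, then $\log_o\circ f$ is $s$-balanced.*

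The last assertion is the first variation formula for $\sum_i s_i\,d(f_i,\cdot)^2$ along geodesics starting at $o$. Applied within a cone, it splits an unbalanced map into a real part and a balanced part.

**Observation 8 (Splitting)** *Suppose that $\beta_s(f)>0$ is attained at the unit vector $\xi$, and put $x_i=\langle f_i,\xi\rangle$. There is an $s$-balanced map $g$ with*

$$
|f_i|^2=x_i^2+|g_i|^2,\qquad \langle f_i,f_j\rangle\le x_ix_j+\langle g_i,g_j\rangle\qquad(i,j\in N).\tag{5}
$$

**Proof.** The barycenter $p$ is a positive multiple of $\xi$. Since $p\neq0$, the tangent cone $T_pC$ is a product $\mathbb R\times C'$. The first factor is radial, and $C'$ is the tangent cone at $\xi$ of the CAT(1) space over which $C$ is the cone. Computing in a flat subcone containing $p$ and $f_i$ gives $\log_pf_i=(x_i-|p|,\,g_i)$ with $g_i\in C'$.

The identity $|\log_pf_i|=d(f_i,p)$ is the first relation in (5). Nonexpansiveness gives $(x_i-x_j)^2+d(g_i,g_j)^2\le d(f_i,f_j)^2$, which is the second. Finally, $\log_p\circ f$ is $s$-balanced, and testing it with the vectors $(0,y)$ shows that $g$ is $s$-balanced. ■

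**Observation 9** *The set of pairs $\big(s,(\langle f_i,f_j\rangle)_{i,j\in N}\big)$, where $s\in\mathbb R^N_+$ and $f$ is an $s$-balanced map, is closed.*

**Proof.** Given a convergent sequence of such pairs, take an ultralimit of the corresponding cones, based at their apices. This is a Hadamard space [2, II.3.10], and it is the Euclidean cone over the ultralimit of their unit spheres with the angle metrics. Its points are represented by bounded sequences, and inner products pass to the limit. So the limit map has the limit Gram matrix and is balanced for the limit masses. ■

A *$G$-matrix* is a symmetric $n\times n$ matrix $M$ with $M_{ij}\le0$ for $ij\in E$ and $M_{ij}=0$ for distinct nonadjacent $i,j$. Its diagonal is arbitrary. For any symmetric $M$ put

$$
Q_M(f)=\sum_{i,j\in N}M_{ij}\langle f_i,f_j\rangle .
$$

With $|f|=(|f_i|)_{i\in N}$, every $G$-matrix satisfies

$$
Q_M(f)\ge|f|^TM|f|.\tag{6}
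$$

**Definition 10** *A $G$-matrix $M$ is* bad *if there are $s\in\mathbb R^N_+$ and an $s$-balanced map $f$ such that $M$ is positive semidefinite on $s^\perp$ and $Q_M(f)<0$. We call such an $s$ a* witness *for $M$.*

By (6), a bad matrix has exactly one negative eigenvalue, and its witnesses are nonzero. We will also use the following consequence of the definition:

> (∗) If a $G$-matrix $A$ is positive definite on $s^\perp$ and $Q_A(f)\le0$ for some $s$-balanced $f\ne0$, then $A-\varepsilon I$ is bad for small $\varepsilon>0$.

**Lemma 11** *A graph without a bad matrix has the flattening property.*

**Proof.** By Obs. 7 it suffices to treat an $s$-balanced map $f$, with the apex in the role of $o$. Let $\Omega$ be the set of symmetric matrices $X$ for which there is an $X'\succeq0$ with

$$
X's=0,\qquad X_{ii}=X'_{ii}\quad(i\in N),\qquad X_{ij}\le X'_{ij}\quad(ij\in E).
$$

This is a convex cone. It is closed because the diagonal of $X'$ bounds $X'$. If $(\langle f_i,f_j\rangle)\in\Omega$, then a Gram representation of the corresponding $X'$ gives the required vectors.

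Otherwise, separation yields a symmetric $M$ with $Q_M(f)<0\le\operatorname{tr}(MX)$ for all $X\in\Omega$. In $\Omega$, entries at non-edges are free and entries at edges may be decreased, so $M$ is a $G$-matrix. As $xx^T\in\Omega$ for all $x\in s^\perp$, the matrix $M$ is bad. ■

**Observation 12** *Let $P$ be a $G$-matrix and $b\in\mathbb R^N_+$ with $P+bb^T\succeq0$. If $Q_P(g)\ge0$ for all $b$-balanced maps $g$, then $Q_P(f)\ge-\beta_b(f)^2$ for all maps $f$.*

**Proof.** We may assume $\beta_b(f)>0$. With $x$ and $g$ from Obs. 8,

$$
Q_P(f)\ge x^TPx+Q_P(g)\ge-(b^Tx)^2=-\beta_b(f)^2.\qquad■
$$

The next lemma provides the substitute for eigenvectors.

**Lemma 13 (Eigenmaps)** *Let $M$ be a bad $G$-matrix with witness $s$, and let $D$ be a positive definite diagonal matrix. Then*

$$
t=\max\{-Q_M(f):\ f\text{ is }s\text{-balanced},\ Q_D(f)=1\}
$$

*is attained and positive. Let $f:N\to C$ be any maximizer and put $A=M+tD$. Then $A$ is positive definite on $s^\perp$, $Q_A(f)=0$, and the following hold.*

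*(i) $\sum_jA_{ij}\langle f_j,y\rangle\ge0$ for all $i\in N$ and $y\in C$, with equality for $y=f_i$.*

*(ii) If $G$ is connected and $M_{ij}<0$ for all $ij\in E$, then the smallest eigenvalue of $A$ is negative, and $f$ is $z$-balanced for its eigenvector $z>0$.*

**Proof.** The maximum is attained by Obs. 9, and it is positive because $s$ is a witness. The two assertions on $A$ are then immediate.

(i) Choose $\kappa>0$ so that $A+bb^T\succeq0$ for $b=\kappa s$. By the choice of $t$, the form $Q_A$ is nonnegative on $b$-balanced maps, so Obs. 12 applies. Let $f^\varepsilon$ arise from $f$ by replacing $f_i$ with $f_i+\varepsilon y$. By (3), $\beta_b(f^\varepsilon)\le\varepsilon b_i|y|$. Using (3) again, together with $A_{ij}\le0$ for $j\ne i$, we obtain

$$
-\varepsilon^2b_i^2|y|^2\le Q_A(f^\varepsilon)\le Q_A(f)+2\varepsilon\sum_jA_{ij}\langle f_j,y\rangle+\varepsilon^2A_{ii}|y|^2 .
$$

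Letting $\varepsilon\downarrow0$ proves the inequality. The nonnegative numbers $\sum_jA_{ij}\langle f_j,f_i\rangle$ add up to $Q_A(f)=0$, so each is zero.

(ii) Suppose $A\succeq0$. Then equality holds in (6) for $A$, and $|f|\in\ker A$. By the Perron–Frobenius Theorem, $|f|>0$. Equality in (6) means $\langle f_i,f_j\rangle=|f_i||f_j|$ on all edges, so all $f_i$ are nonzero points of one ray. Such a map is not $s$-balanced.

Hence the smallest eigenvalue $\lambda_1$ of $A$ is negative. It has an eigenvector $z>0$. Summing (i) with the coefficients $z_i$ gives $\lambda_1\sum_jz_j\langle f_j,y\rangle\ge0$ for all $y$. ■

## 4 Separators in Critical Graphs

Call a graph *critical* if it has a bad matrix but none of its proper minors has one. Every graph with a bad matrix has a critical minor. In a critical graph, every bad matrix is strictly negative on all edges.

The Separator-Shadow Theorem of [7] places all sides of a separator but one in the cone spanned by the separator. For eigenmaps, inequality (7) below takes the place of this fact. It lets us replace those sides by a single edge or a single node.

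**Lemma 14** *Let $S$ be a separator of a critical graph $G$ with $|S|\le3$. Then $|S|=3$, the graph $G-S$ has exactly two components, and one of them is a single node.*

**Proof.** Suppose that $S$ is a counterexample of minimum size. No proper subset of $S$ is a separator, so each node of $S$ has a neighbor in every component of $G-S$.

Take a bad matrix with witness $s$, and obtain $A$ and $f$ from Lemma 13 with $D=I$. The matrix $A$ has at most one nonpositive eigenvalue. By interlacing, its principal submatrices on the components of $G-S$ are positive definite, with at most one exception. So we may let $U$ be the union of all components but one, chosen so that $A_{UU}$ is positive definite. Put $W=N\setminus U$. As $S$ is a counterexample, we have $|S|\le2$ or $|U|\ge2$.

*Moving the masses out of $U$.* The matrix $A_{UU}$ is positive definite with nonpositive off-diagonal entries. Hence $A_{UU}^{-1}\ge0$, with positive entries within each component. Define

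$$
H=-A_{UU}^{-1}A_{UW}\ge0,\qquad B=A_{WU}A_{UU}^{-1}A_{UW},\qquad s'=s_W+H^Ts_U\ge0 .
$$

The entries of $B$ are positive on $S\times S$ and zero elsewhere.

Extend $x_W\in\mathbb R^W$ by $x_U=Hx_W$. Then $s^Tx=s'^Tx_W$ and $x^TAx=x_W^T(A_{WW}-B)x_W$. So $A_{WW}-B$ is positive definite on $s'^\perp$.

Now fix $y$ and let $x_i=\langle f_i,y\rangle$. Lemma 13(i) gives $A_{UU}x_U+A_{UW}x_W\ge0$, and therefore

$$
x_U\ge Hx_W.\tag{7}
$$

Thus $s'^Tx_W\le s^Tx\le0$, which says that the restriction $f_W$ is $s'$-balanced. Also $f_W\ne0$, since otherwise (6) would give $Q_A(f)>0$.

*Estimating the contribution of $U$.* Because $|S|\le3$, there is a vector $b\ge0$ supported on $S$ with $b_kb_l=B_{kl}$ for all distinct $k,l\in S$. Then $\Delta=B-bb^T$ is diagonal and supported on $S$. We pad such vectors and matrices with zeros as needed. The $G[U\cup S]$-matrix

$$
P=\begin{bmatrix}A_{UU}&A_{US}\\A_{SU}&\Delta\end{bmatrix}
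$$

satisfies $P+bb^T\succeq0$, since the Schur complement of $A_{UU}$ in $P+bb^T$ is zero. In particular, $P$ is positive semidefinite on $b^\perp$. As $G[U\cup S]$ is a proper minor of $G$, the matrix $P$ is not bad, and Obs. 12 applies. With $\beta=\beta_b(f)$ we get

$$
0=Q_A(f)=Q_{A_{WW}-\Delta}(f_W)+Q_P(f_{U\cup S})\ \ge\ Q_{A_{WW}-\Delta}(f_W)-\beta^2.\tag{8}
$$

*Case $|S|\le2$.* By (3), $\beta^2\le|\sum_{k\in S}b_kf_k|^2=Q_{bb^T}(f_W)$. So (8) yields $Q_{A_{WW}-B}(f_W)\le0$. Let $G'$ be $G[W]$, with the two nodes of $S$ made adjacent if $|S|=2$. This is a proper minor of $G$, and $A_{WW}-B$ is a $G'$-matrix. By (∗), $G'$ has a bad matrix, a contradiction.

*Case $|S|=3$ and $|U|\ge2$.* Let $G'$ be $G[W]$ with one new node $c$ adjacent to all of $S$. This is again a proper minor of $G$. Consider the $G'$-matrix

$$
A'=\begin{bmatrix}A_{WW}-\Delta&-b\\-b^T&1\end{bmatrix}.
$$

Its quadratic form is $x_W^T(A_{WW}-B)x_W+(x_c-b^Tx_W)^2$, so it is positive definite on $(s',0)^\perp$. Extend $f_W$ to $f'$ by placing $c$ at a minimizer of (4) for the masses $b$. Then $f'$ is nonzero and $(s',0)$-balanced, and $Q_{A'}(f')$ is the right hand side of (8). Again (∗) gives a contradiction. ■

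**Lemma 15** *Every critical graph is 3-connected. In particular, no cycle has a bad matrix.*

**Proof.** By Lemma 14 it remains to exclude connected critical graphs with $n\le3$. Take $A$, $f$ and $z$ from Lemma 13 with $D=I$. Since $A$ has only one nonpositive eigenvalue, it is positive definite on $z^\perp$.

Put $p_i=z_if_i$, and add copies of the apex to get three points $p_1,p_2,p_3$. Then $\sum_i\langle p_i,y\rangle\le0$ for all $y$. For $\{i,j,k\}=\{1,2,3\}$ and $y=p_i+p_j$ this gives $|y|^2\le|p_k||y|$. Hence

$$
\big||p_i|-|p_j|\big|\le|p_i+p_j|\le|p_k| .
$$

So there are $q_1,q_2,q_3\in\mathbb R^2$ with $\|q_i\|=|p_i|$ and $q_1+q_2+q_3=0$. From $\|q_i+q_j\|=|p_k|\ge|p_i+p_j|$ we get $q_i^Tq_j\ge\langle p_i,p_j\rangle$. The vectors $v_i=q_i/z_i$ $(i\in N)$ are not all zero and satisfy $\sum_iz_iv_i=0$. Thus $0=Q_A(f)\ge Q_A(v)>0$, which is absurd.

The second statement follows because no minor of a cycle is 3-connected. ■

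## 5 From Critical Graphs to Convex Polytopes

We first show that a critical graph has a bad matrix with a large kernel. The witness is allowed to change in this step, and Lemma 13(ii) supplies one that is stable under the perturbations we need.

**Lemma 16** *Every critical graph has a bad matrix of corank at least three. The graph $K_5$ is not critical.*

**Proof.** Let $G$ be critical, and let $M^0$ be a bad matrix of maximum corank $r$. Let $\mathcal K=\ker M^0$, and let $Z$ be the set of nodes at which all vectors of $\mathcal K$ vanish. Let $\mathcal R$ be the space of symmetric matrices $R$ that vanish at all non-edges and satisfy

$$
R\mathcal K=0,\qquad \sum_{ij\in E}R_{ij}=0,\qquad R_{ii}=0\quad(i\in Z).
$$

*Step 1: $\mathcal R=\{0\}$.* The set $\mathcal M$ of $G$-matrices in $M^0+\mathcal R$ is compact. Indeed, the off-diagonal entries are nonpositive with a fixed sum, the diagonal is fixed on $Z$, and the remaining diagonal entries are determined linearly by $M\mathcal K=0$.

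Maximize $-Q_M(f)$ over all triples $(M,s,f)$ such that

- $M\in\mathcal M$, $s\ge0$ and $\sum_is_i=1$,
- $M$ is positive semidefinite on $s^\perp$,
- $f$ is $s$-balanced and $Q_I(f)=1$.

By Obs. 9, this is the maximization of a continuous function of $M$, $s$ and the Gram matrix of $f$ over a compact set. The maximum is positive because $M^0$ is bad. Among the maximizers choose one for which $M$ has the largest Frobenius norm.

This $M$ is bad. So it is strictly negative on all edges, and $\ker M=\mathcal K$ by the choice of $r$. By Lemma 13(ii) with $D=I$, the map $f$ is $z$-balanced, where $z>0$ is the eigenvector to the negative eigenvalue of $M$, scaled so that $\sum_iz_i=1$. The space $z^\perp$ is the direct sum of $\mathcal K$ and a subspace on which $M$ is positive definite.

Let $R\in\mathcal R$. For small $\varepsilon>0$, both matrices $M\pm\varepsilon R$ therefore belong to $\mathcal M$ and are positive semidefinite on $z^\perp$. So both triples $(M\pm\varepsilon R,z,f)$ are feasible. The average of their values is the maximum, hence both are maximizers. If $R\ne0$, one of the two matrices has a larger norm than $M$. Thus $R=0$.

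*Step 2: counting.* On symmetric matrices, the equation $R\mathcal K=0$ amounts to $rn-\binom r2$ linear conditions. There are $|E|+n-|Z|$ unknown entries and one further equation, so Step 1 implies

$$
|E|\le(r-1)n+|Z|-\tbinom r2+1.\tag{9}
$$

No edge $ij$ has both ends in $Z$. Otherwise, erase the diagonal of $M^0$ on $Z$ and change its entries at $ij$ and $ji$ so that the sum over the edges becomes zero. This would give a nonzero element of $\mathcal R$. In particular $Z\neq N$, so $r\ge1$.

All degrees are at least three by Lemma 15. Hence $|E|\ge3|Z|$ and $2|E|\ge3n$, which add up to

$$
|E|\ge n+|Z| .
$$

For $r=1$ this contradicts (9).

For $r=2$ equality must hold throughout. Then $G$ is cubic and bipartite, with classes $Z$ and $N\setminus Z$ of size $n/2$. From $M^0\mathcal K=0$ we get $M^0_{ii}=0$ for $i\notin Z$. So the principal submatrix of $M^0$ on $N\setminus Z$ is zero. Since $M^0$ has only three nonpositive eigenvalues, $n/2\le3$. Thus $G=K_{3,3}$, which contradicts Lemma 14. This proves $r\ge3$.

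Finally, let $G=K_5$. Then $|Z|\le1$, and (9) excludes $r=3$. So $M^0$ has rank one. If $s$ is a witness, semidefiniteness on $s^\perp$ forces $M^0=-\gamma ss^T$ with $\gamma>0$. But then every $s$-balanced $f$ satisfies

$$
Q_{M^0}(f)=-\gamma\sum_is_i\sum_js_j\langle f_j,f_i\rangle\ge0,
$$

a contradiction. ■

For planar graphs, the matrices produced by Lemma 16 are known explicitly. Given unit vectors $u_1,\dots,u_n\in\mathbb R^3$ and $x\in\mathbb R^n$, write

$$
\Pi(x)=\{p\in\mathbb R^3:\ u_i^Tp\le x_i\ (i\in N)\}.
$$

**Theorem 17 (van der Holst [11]; Lovász and Schrijver [18], Lovász [17])** *Let $G$ be 3-connected and planar. Let $M$ be a $G$-matrix that is strictly negative on all edges and has exactly one negative eigenvalue. Then $M$ has corank at most three. If the corank is three, there are a positive definite diagonal matrix $\Lambda$, unit vectors $u_i$ and a vector $h>0$ such that $\Pi(h)$ is a polytope with $n$ facets and $-\Lambda M\Lambda$ is the Hessian of $x\mapsto\operatorname{vol}\Pi(x)$ at $h$.*

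The formulation with the Hessian is due to Izmestiev [14, §2.3 and §3.1]. The Strong Arnold Property, which some statements of this theorem assume, holds automatically here; see [19, §1].

We decompose the Hessian into contributions of the facets. The following facts belong to the classical theory of mixed volumes [22].

**Observation 18** *Let $\Pi(h)$ be a polytope with $n$ facets, $h>0$, and let $-M$ be the Hessian of the volume at $h$. Then $a=-Mh$ is positive. For each $k\in N$ there are a symmetric matrix $T^k$ and a cycle $\Gamma_k$ on a subset of $N\setminus\{k\}$ such that*

*(i) $\sum_kh_kT^k=-M$, and $T^kh$ is column $k$ of $-M$;*

*(ii) the rows and columns of $T^k$ outside $\Gamma_k\cup\{k\}$ vanish, and the principal submatrix of $-T^k$ on $\Gamma_k$ is a $\Gamma_k$-matrix;*

*(iii) $x^TT^kx\le(Mx)_k^2/a_k$ for all $x\in\mathbb R^n$.*

**Proof.** The volume is twice continuously differentiable near $h$ [14, §A.3]. Choose simple polytopes $\Pi(x)$ with a common normal fan and with $x\to h$. On polytopes with this fan the volume is a homogeneous cubic polynomial $\Phi(x)$, and $\partial_k\Phi(x)$ is the area of facet $k$. By continuity, the Hessian of $\Phi$ at $h$ is $-M$.

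Put $T^k_{ij}=\partial_i\partial_j\partial_k\Phi$. Euler's identity gives (i). Moreover, $a_k=h^TT^kh$ is twice the area of facet $k$ of $\Pi(h)$, so it is positive.

Let $\Gamma_k$ be the cycle formed by the facets around facet $k$ in the simple polytopes. Facet $k$ is a polygon with support numbers

$$
\frac{x_j-x_k\cos\theta_{jk}}{\sin\theta_{jk}}\qquad(j\in\Gamma_k),
$$

where $\theta_{jk}$ is the angle between $u_j$ and $u_k$. The area of a polygon with fixed normals is a quadratic form in its support numbers. Mixed terms occur only for consecutive sides, and their coefficients are positive. This proves (ii).

By Minkowski's inequality for mixed areas, that form has exactly one positive eigenvalue. So $T^k$ has at most one. As $h^TT^kh>0$, the reverse Cauchy–Schwarz inequality

$$
(x^TT^kh)^2\ge(x^TT^kx)(h^TT^kh)
$$

holds for all $x$. This is (iii). ■

We now split an eigenmap at each node in turn. The real part is controlled by Minkowski's inequality. The balanced part lives on a cycle, where Lemma 15 applies.

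**Lemma 19** *No critical graph is planar.*

**Proof.** Let $G$ be critical and planar. By Lemmas 15 and 16, Theorem 17 applies to a bad matrix $M$ of corank three. The matrix $\Lambda M\Lambda$ is bad as well: replace $s_i$ by $\Lambda_{ii}s_i$ and $f_i$ by $f_i/\Lambda_{ii}$. So we may assume that $M$ is as in Obs. 18.

Apply Lemma 13 with any witness and with $D_{kk}=a_k/h_k$. We obtain $t>0$, the matrix $A=M+tD$, and a map $f$ with $Q_D(f)=1$ and $Q_M(f)=-t$. We claim that

$$
Q_{T^k}(f)\le t^2\,\frac{a_k}{h_k^2}\,|f_k|^2\qquad(k\in N).\tag{10}
$$

Fix $k$ and put $\sigma_j=-M_{kj}\ge0$ for $j\ne k$. By Obs. 18(i,ii), $\sigma$ is supported on $\Gamma_k$. Lemma 13(i) states that

$$
\sum_{j\ne k}\sigma_j\langle f_j,y\rangle\le A_{kk}\langle f_k,y\rangle\quad\text{for all }y,\quad\text{with equality for }y=f_k.\tag{11}
$$

If $f_k=0$, put $x=0$ and $g=f$.

If $f_k\ne0$, put $\xi=f_k/|f_k|$. Let $b_j=\sigma_j$ for $j\ne k$, and choose $b_k\ge0$ with $A_{kk}+b_k>0$. For $|y|\le1$, (11) gives

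$$
\sum_jb_j\langle f_j,y\rangle\le(A_{kk}+b_k)\langle f_k,y\rangle\le(A_{kk}+b_k)|f_k|,
$$

with equality at $y=\xi$. So $\beta_b(f)$ is positive and attained at $\xi$. Take $x$ and $g$ from Obs. 8 for the masses $b$.

In both cases the following hold:

- the relations (5) are satisfied;
- $x_k=|f_k|$, $g_k=0$, and $\langle f_k,f_j\rangle=x_kx_j$ for all $j$;
- the restriction of $g$ to $\Gamma_k$ is $\sigma$-balanced;
- $(Ax)_k=0$.

Thus the inequality in (5) is an equality on the diagonal and in row and column $k$. All other entries of $T^k$ are nonnegative by Obs. 18(ii). Therefore

$$
Q_{T^k}(f)\le x^TT^kx+Q_{T^k}(g).
$$

Every vector $x'$ supported on $\Gamma_k$ has $(Mx')_k=-\sigma^Tx'$. By Obs. 18(iii), the principal submatrix of $-T^k$ on $\Gamma_k$ is thus positive semidefinite on $\sigma^\perp$. It is not bad by Lemma 15, and $g_k=0$. Hence $Q_{T^k}(g)\le0$.

From $(Ax)_k=0$ we get $(Mx)_k=-t\,a_k|f_k|/h_k$. Now Obs. 18(iii) bounds $x^TT^kx$ by the right hand side of (10), which proves the claim.

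Multiply (10) by $h_k$ and sum over $k$. By Obs. 18(i),

$$
t=-Q_M(f)=\sum_kh_kQ_{T^k}(f)\le t^2Q_D(f)=t^2 .
$$

So $t\ge1$, and $Ah=(t-1)a\ge0$. For all $x\in\mathbb R^n$ it follows that

$$
x^TAx=\sum_{i\in N}\frac{(Ah)_i}{h_i}\,x_i^2-\sum_{ij\in E}A_{ij}h_ih_j\Big(\frac{x_i}{h_i}-\frac{x_j}{h_j}\Big)^2\ge0 .
$$

This contradicts Lemma 13(ii). ■

## 6 The proof of the Flattening Theorem 2

Both classes in the theorem are closed under taking minors. By Lemma 11 it suffices to show that neither contains a critical graph. Suppose that $G$ is one. By Lemmas 15, 16 and 19, it is 3-connected, nonplanar and different from $K_5$. In particular $n\ge6$.

Every 3-connected nonplanar graph other than $K_5$ has a $K_{3,3}$ minor [10]. So it remains to treat the case that $G$ has neither a $K_5$ minor nor a $V_8$ minor. We show that $G$ is then planar.

Add edges to $G$ to obtain an edge-maximal graph $\widehat G$ without a $K_5$ minor. By Wagner's theorem [24, 3], $\widehat G$ has a tree-decomposition in which every part induces a plane triangulation or $V_8$, and adjacent parts meet in a clique of size two or three.

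Consider a tree edge whose parts meet in $S$. By Lemma 14, at least one of its two sides contains at most one node outside $S$. Direct the tree edge away from such a side. Some part $N_0$ has all its tree edges directed towards it.

Each branch at $N_0$ then contains at most one node outside $N_0$. Such an *outer node* has all its neighbors in the clique along which its branch is attached. As its degree is at least three, its neighbors form a triangle of $\widehat G[N_0]$.

If $\widehat G[N_0]=V_8$, there are no outer nodes, since $V_8$ has no triangle. Then $G$ is a spanning subgraph of $V_8$ of minimum degree three, so $G=V_8$, which is excluded. Hence $\widehat G[N_0]$ is a plane triangulation.

Let $v$ be an outer node with neighborhood $S$. By Lemma 14, $G-S-v$ is connected, and it has at least two nodes because $n\geq 6$. So no other outer node has the neighborhood $S$. Furthermore, $\widehat G[N_0]-S$ is connected, because a path through another outer node can be shortened along the triangle of its neighbors. Thus the triangle $S$ bounds a face of $\widehat G[N_0]$.

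Drawing each outer node inside its own face gives a plane drawing of $G$. This contradicts Lemma 19. ■
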